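# The Limits of Dominance Pruning and Reformulation for Soft-Cascade Response-Time Minimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mathematical Programming, Soft-Cascade, Dominance, Extended Formulations.

**Abstract:** The rejection thresholds of a soft-cascade detector can be chosen to minimize its mean response-time at a prescribed true-positive rate. The known exact approach prunes a threshold tree by dominance and then solves an integer program. We determine how far both steps can be improved in the worst case, for pruning rules and constraints that, like the existing ones, remain valid when the negative samples are reweighted. Consider $L$ levels, $J$ positive samples and $K\ge J$ negative samples, with $J$ superpolynomial and subexponential in $L$, and let $M=\min\{J,\sqrt K\}$. The best possible pruning leaves $J^{(1-o(1))L}$ threshold vectors. The smallest exact linear formulation has $M^{(1+o(1))L}$ inequalities, and a dynamic program attains this bound. If $K$ is polynomial in $J$, then $(1+o(1))L\log_2M$ binary variables are necessary and sufficient for a mixed-binary formulation of polynomial size. The lower bounds hold with unit costs and use no complexity assumption.

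## 1 INTRODUCTION

A sliding-window detector spends most of its time on windows that contain no object. A soft-cascade shortens this work by comparing the running score of a boosted classifier with a threshold after every weak classifier (Bourdev and Brandt, 2005; Zhang and Viola, 2008). When a few positive samples may be lost, the levels at which they are given up determine the speed of the detector.

This choice is formalized in (Barbosa-Anda et al., 2016) as the mean response-time minimization problem, MSCRMP. That work represents solutions as paths in a threshold tree, prunes the tree by dominance, and derives two binary integer programs, BIP1 and BIP2. Since these only handle medium-size instances, it calls for better exact methods, including dynamic programming and decomposition. Later work gives a local search procedure (Barbosa-Anda et al., 2018). Hardness and approximation results are also known for variants in which the order of the classifiers is optimized (Wang et al., 2018; Shankar et al., 2026). To our knowledge, no lower bound is known on what stronger dominance rules or better formulations could achieve for the MSCRMP.

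The closest quantitative results are geometric. The point of largest total weight among $N$ weighted boxes in fixed dimension $d$ can be found in time about $N^{d/2}$ (Overmars and Yap, 1991; Chan, 2013). This exponent is optimal under a hypothesis on weighted cliques (Backurs et al., 2016). That lower bound does not apply directly to cascades, where a sample gains only one bit of information per level and every sample adds to the cost. Unconditional exponential lower bounds on linear formulations are known for other problems (Fiorini et al., 2015; Göös et al., 2018), but they do not determine the constant in the exponent.

We study pruning rules and formulations that do not depend on how often each negative sample occurs. Let $J\le K$ and $M=\min\{J,\sqrt K\}$, and take logarithms in base 2. This paper makes three contributions, all for the worst case.

1. Optimal pruning leaves $\prod_{l=1}^L\min\{2^l,J\}$ threshold vectors, up to a factor $L^{O(L)}$ (Theorem 3.1). This is the trivial count.
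2. There is a shortest-path formulation of size $L^{O(L)}M^{L+4}$ (Theorem 4.2).
3. Every exact formulation needs size $L^{-O(L)}M^{L-O(\sqrt{L\log M})}$ (Theorem 5.1).

The last two exponents match when $\log L\ll\log J\ll L$. In that range, if $K=O(J)$, reformulation can reduce the search space to essentially the square root of what dominance leaves, and no further.

Section 2 recalls soft-cascades and the threshold tree. Section 3 defines the quantities studied and treats dominance. Section 4 presents the new models, section 5 proves the lower bound, and section 6 concludes.

## 2 SOFT-CASCADE AND THRESHOLD TREE

A cascade has $L\ge2$ levels, and level $l$ has a weight $\alpha_l>0$ and a cost $c_l>0$. The samples are divided into positives $\mathbf J$ and negatives $\mathbf K$. Sample $n$ has responses $h_{n,l}\in\{0,1\}$ and scores $S_{n,l}=\sum_{v\le l}\alpha_vh_{n,v}$.

A threshold vector $\Theta=(\theta_1,\dots,\theta_L)$ rejects $n$ at the first level $l$ with $S_{n,l}<\theta_l$. The response-time of $n$ is then $t_n(\Theta)=c_1+\dots+c_l$, where $l=L$ if $n$ is never rejected. Given $1\le TP\le|\mathbf J|$, the vector is *feasible* if it rejects at most $\rho=|\mathbf J|-TP$ positives. The MSCRMP asks for a feasible vector of least total time.

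The threshold tree of (Barbosa-Anda et al., 2016) has a node $(l,s)$ for each possible score $s$ at level $l$, and its paths are threshold vectors. Dominated arcs are deleted. In addition, two filters delete $(l,s)$ when $s$ is below all positive scores at level $l$, or when fewer than $TP$ positives score at least $s$ there.

Let $A_l$ be the set of scores of the positives at level $l$. In a feasible vector, raise each $\theta_l$ to the smallest level-$l$ score of a positive that is never rejected. This preserves feasibility and increases no response-time. The search can therefore be restricted to

$$A_1\times\dots\times A_L,\qquad |A_l|\le\min\{2^l,|\mathbf J|\}.\tag{1}$$

## 3 DOMINANCE AND FORMULATION SIZE

### 3.1 Problem Statement

Give each negative $n$ an integer *frequency* $w_n\ge1$, the number of windows it represents. The total time becomes

$$C_w(\Theta)=\sum_{n\in\mathbf J}t_n(\Theta)+\sum_{n\in\mathbf K}w_nt_n(\Theta).$$

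Let $\mathrm{OPT}(w)$ be its minimum over feasible vectors. An *instance* consists of all the data except $w$.

A *dominant set* is a set of feasible vectors that contains an optimum for every $w$. Any valid pruning rule that does not inspect $w$ leaves a dominant set, and none of the rules of (Barbosa-Anda et al., 2016) inspects $w$.

A *formulation* is a set $Q$ defined by $m$ linear inequalities, any number of linear equations, and the requirement that $\beta$ of its variables be binary. It comes with affine functions $\tau_0$ and $\tau_n$, $n\in\mathbf K$, such that for every $w$

$$\min_{q\in Q}\tau_w(q)=\mathrm{OPT}(w),\qquad\text{where }\ \tau_w=\tau_0+\sum_{n\in\mathbf K}w_n\tau_n.\tag{2}$$

The number of variables is unrestricted, as is the time needed to construct $Q$. The *size* of the formulation is $2^\beta(m+1)$. It is *linear* if $\beta=0$.

BIP1 and BIP2 have this form, since frequencies only multiply terms of their objective. A shortest-path dynamic program is a linear formulation with one inequality per arc, provided that its graph is independent of $w$ and its arc lengths are affine in $w$.

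From now on, $2\le J\le K$, $N=J+K$ and $M=\min\{J,\sqrt K\}$. We consider instances with $L$ levels, at most $J$ positives and at most $K$ negatives. Over these instances, $\Pi(L,J,K)$ is the worst-case cardinality of a smallest dominant set, and $F(L,J,K)$ is the worst-case size of a smallest formulation. Constants hidden in the theorems are absolute.

### 3.2 Dominance Complexity

**Theorem 3.1.** *We have*

$$L^{-O(L)}\prod_{l=1}^L\min\{2^l,J\}\ \le\ \Pi(L,J,K)\ \le\ \prod_{l=1}^L\min\{2^l,J\}.$$

*The lower bound holds with unit costs.*

*Proof.* The upper bound follows from (1). For the lower bound, assume $L\ge4$ and $J\ge2L^2$, since otherwise it is trivial.

*The cascade.* Let $B=2^{L+1}$, $\alpha_1=B$, and $\alpha_l=2B+2^l$ for $l\ge2$. The *height* of a response sequence at level $l$ is $\eta_l=1+h_1+\sum_{v=2}^l(2h_v-1)$. It starts at 1 or 2 and moves by $\pm1$. The score is

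$$S_l=B(\eta_l+l-2)+\sum_{v=2}^l2^vh_v,$$

and the last sum is below $B$. Hence distinct prefixes of length $l$ have distinct scores, ordered first by $\eta_l$ and then by $h_l$.

Call a prefix *safe* if all its heights are positive, and *critical* if its height first reaches 0 at its last level. For $l\ge2$, the number of critical prefixes of length $l$ is the Catalan number of index $\lfloor(l-1)/2\rfloor$, which is at least $2^l/(4l^2)$.

*The samples.* For $2\le l\le L-1$, select $\lfloor J/(2L^2)\rfloor$ critical prefixes of length $l$, or all of them if there are fewer. Their number $D_l$ is at least $\min\{2^l,J\}/(4L^2)$. Complete each with ones and call it a *probe of level $l$*. Every probe is included once as a positive and once as a negative. Put $R=\sum_lD_l$, so that $R\le J/(2L)$ and $R<2^L$.

For $1\le l\le L$, *guard $l$* is the lowest-scoring safe prefix of length $l$, completed with ones. Include $R+1$ positive copies of each guard. There are $R+L(R+1)\le J$ positives and $R\le K$ negatives.

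*The feasible vectors.* At level $l$, the probes of that level are the only samples of height 0, so they have the lowest scores. Every other sample scores at least as much as guard $l$. This is immediate if its prefix is safe. Otherwise it is a probe of an earlier level, so $\eta_l\ge1$ and $h_l=1$. It then scores more than the safe prefix that alternates between heights 1 and 2 and ends with $\eta_l=1$, $h_l=0$.

If $\rho\le R$, no guard can be rejected. A feasible vector therefore rejects the $x_l$ lowest probes of each level $l$ and nothing else. All $x\in\prod_l\{0,\dots,D_l\}$ with $\sum_lx_l\le\rho$ occur.

*The count.* Let $\rho$ be the most frequent value of $\sum_lx_l$ on this product. At least $2^{-L}\prod_lD_l$ vectors $x^*$ have sum $\rho$. Fix one of them. For a probe $n$ of level $l$, choose $w_n$ so that $(w_n+1)(L-l)$ equals $4\,L!$ if $x^*$ rejects $n$, and $2\,L!$ otherwise. This quantity is the time saved by rejecting the probe.

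The total saving is then at most $4\,L!\,\rho$, with equality only for $x^*$. So a dominant set contains a different vector for each $x^*$. The omitted levels 1 and $L$ account for a factor of at most $2^{L+1}$ in the product. $\square$

## 4 PROBLEM MODELING

### 4.1 Threshold Space Partition

Rather than discarding threshold vectors, we group them into sets on which the levels do not interact. A *cell* is a product $I_1\times\dots\times I_L$, where each $I_l$ is a run of consecutive elements of $A_l$. Sample $n$ is *undecided* by $I_l$ if $\min I_l\le S_{n,l}<\max I_l$. Otherwise, all thresholds of $I_l$ treat $n$ alike. A cell is *separable* if every sample is undecided at no more than one level.

The following partition is that of (Overmars and Yap, 1991), with the dependence on the dimension made explicit. Let $r_l=\min\{2^l,J,1+2\sqrt{NL}\}$, and note that $r_l\le4\sqrt L\,M$.

**Proposition 4.1.** *The set (1) can be partitioned into separable cells level by level. For each choice of $I_1,\dots,I_{l-1}$, there are at most $r_l$ choices of $I_l$, computable in polynomial time.*

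*Proof.* Cutting $A_l$ at a value $s$ means separating its elements that are at most $s$ from the others. After this cut, a sample of score $s$ is undecided by no part.

Let $b=\lceil\sqrt{N/L}\rceil$. Sort the samples by their level-$l$ score and cut $A_l$ at the score of every $b$-th one. The samples undecided by a part are consecutive in this order, so there are at most $b-1$ of them.

Also cut at the level-$l$ score of every sample undecided by one of $I_1,\dots,I_{l-1}$. This ensures separability and adds at most $(l-1)(b-1)$ cuts. The number of parts is at most $1+N/b+L(b-1)\le1+2\sqrt{NL}$, and at most $|A_l|$. $\square$

### 4.2 Cell Based Models

**Theorem 4.2.** *Every instance has a shortest-path formulation with at most $LJ^2\prod_lr_l$ arcs. In particular, $F(L,J,K)\le L^{O(L)}M^{L+4}$.*

*Proof.* Fix a separable cell. Assign each sample to the level at which it is undecided, or to level 1 if there is none. Within the cell, the response-time and the survival of a sample assigned to level $l$ depend only on $\theta_l$. Let $\lambda_l(\theta)$ be the number of positives assigned to $l$ that are rejected, at any level, when $\theta_l=\theta$.

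Create nodes $(l,r)$ for $0\le l\le L$ and $0\le r\le\rho$. For $\theta\in I_l$, join $(l-1,r)$ to $(l,r+\lambda_l(\theta))$ whenever the latter node exists. The length of this arc is the frequency-weighted time of the samples assigned to $l$. Paths from $(0,0)$ to layer $L$ correspond to the feasible vectors of the cell, and their length is $C_w$. There are at most $LJ^2$ arcs.

Place the networks of all cells in parallel, merging the nodes $(0,0)$ into a source and the last layers into a sink. The unit flows of this network satisfy (2). The last claim follows from $J\le M^2$ and $r_l\le4\sqrt L\,M$. $\square$

BIP1 and BIP2 have a binary variable for each sample and level. It is enough to use binary variables to name the cell.

**Theorem 4.3.** *Every instance has a formulation with $(NL)^{O(1)}$ variables and constraints, of which at most $L\log M+O(L\log L)$ variables are binary.*

*Proof.* Encode the choice of each $I_l$ by $\lceil\log r_l\rceil$ bits, reading an out-of-range index as the last choice. Take a single copy of the nodes $(l,r)$, with an arc labeled $\theta$ from $(l-1,r)$ to $(l,r')$ for all $r,r'$ and all $\theta\in A_l$.

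By Proposition 4.1, a Boolean circuit of polynomial size decides from the bits which arcs belong to the network of the chosen cell. We use the standard linear encoding of circuits. A negation is $z=1-x$, and a conjunction is given by $0\le z\le x$, $z\le y$ and $z\ge x+y-1$. Binary inputs force the correct values on these continuous variables.

Send a unit flow from $(0,0)$ to layer $L$, with the circuit outputs as arc capacities. Such a flow is a mixture of paths, that is, a random feasible vector of the cell. Let $\pi_{n,l}$ be the flow on the level-$l$ arcs with $\theta>S_{n,l}$, and add the constraints

$$x_{n,l}\ge0,\qquad x_{n,l}\ge1-\sum_{v<l}\pi_{n,v}.$$

By separability, at most one $\pi_{n,v}$ is fractional for each $n$. The least allowed value of $x_{n,l}$ is therefore the probability that $n$ reaches level $l$. Taking $\tau_n=\sum_lc_lx_{n,l}$ and $\tau_0=\sum_{n\in\mathbf J}\tau_n$ gives (2). $\square$

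## 5 LOWER BOUND

**Theorem 5.1.** *We have $F(L,J,K)\ge L^{-O(L)}M^{L-O(\sqrt{L\log M})}$, even with unit costs.*

We first build a cascade in which almost every level is a free variable and almost every two levels interact. We then show that frequencies can express arbitrary interactions, and bound the size by a rectangle covering argument.

### 5.1 Problem Instances

Fix integers $G\ge2$, $\Delta\ge1$, $D\ge1$ and $p$ such that

$$2^p>(2\Delta+1)D,\qquad L>G(p+2+\Delta).\tag{3}$$

The cascade has unit costs and consists of $G$ *blocks* of $p+2+\Delta$ levels, followed by a nonempty tail. As in the reduction of (Barbosa-Anda et al., 2016), a sample becomes rejectable by dipping below the others. Here the depth of the dip also carries information.

There is a reference sample $o$. Every other sample has, in each block, a *shape* $(a,d)$ with $1\le a\le\Delta$ and $0\le d\le D$. Its *lead* is its score minus that of $o$. We maintain that the lead $e$ on entering a block is an integer in $[-\Delta D,0]$. Initially $e=0$. A block consists of the following levels.

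1. One level of weight $\Delta D$, where only $o$ responds 0.
2. Levels of weights $1,2,\dots,2^{p-1}$. Here $o$ responds 0, and a sample of shape $(a,d)$ responds with the binary digits of $(a+1)D-d-e$. This number lies in $[0,(2\Delta+1)D]$.
3. One level of weight $\Delta D$, where only $o$ responds 1. The lead is now $(a+1)D-d$.
4. $\Delta$ *active* levels of weight $2D$. Here $o$ responds 1, and a sample of shape $(a,d)$ responds 0 on the first $a$ levels and 1 on the others.

The lead on leaving the block is $-(a-1)D-d\in[-\Delta D,0]$, as required. Each tail level is a copy of step 1. At all inactive levels the leads are nonnegative, so $o$ has the lowest score.

At the $b$-th active level of a block, define the *height* of a sample as its lead plus $(b-1)D$. For shape $(a,d)$ it equals

$$(a+1)D-d-2D\min\{a,b\}+(b-1)D=D|b-a|-d.$$

It is negative only when $b=a$ and $d\ge1$. The height of $o$ is nonnegative.

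Number the active levels $i=1,\dots,k$ in order, where $k=G\Delta$. Active level $i$ lies in block $g_i$, has position $a_i$ there, and is level $\ell_i<L$ of the cascade. A *cross pair* is a pair $i<j$ with $g_i\ne g_j$. The samples are as follows, with $1\le d,d'\le D$ and shape $(1,0)$ in every unspecified block.

- The *probe* $(i,d)$ has shape $(a_i,d)$ in block $g_i$. It is included once as a positive and once as a negative.
- For each cross pair, the *double probe* $(i,d;j,d')$ has shape $(a_i,d)$ in block $g_i$ and shape $(a_j,d')$ in block $g_j$. It is negative.
- The *guards* are $o$ and, for each $a$, the sample of shape $(a,0)$ in every block. Each has $kD+1$ positive copies.

We set $TP$ to the number of guard copies plus $T$, where $0\le T\le kD$ is chosen in Proposition 5.3. Write $\Omega=\{0,\dots,D\}$ and $W=D+1$, and let $[\cdot]$ be the indicator of a condition.

**Proposition 5.2.** *Each feasible vector has a* profile *$u\in\Omega^k$ with $\sum_iu_i\ge T$, and every such $u$ occurs. Guards take time $L$, and the other times are*

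$$t_{(i,d)}=\ell_i+(L-\ell_i)[u_i\ge d],\tag{4}$$

$$t_{(i,d;j,d')}=\ell_i+(\ell_j-\ell_i)[u_i\ge d]+(L-\ell_j)[u_i\ge d][u_j\ge d'].\tag{5}$$

*Proof.* At most $kD$ positives may be lost, so no guard is rejected. Hence no sample is rejected at an inactive level. At an active level some guard has height 0, so only negative heights can fail the threshold.

Let $u_i$ be the number of heights among $-1,\dots,-D$ that pass active level $i$. Height $-d$ passes exactly when $u_i\ge d$, which gives (4) and (5). The number of surviving positive probes is $\sum_iu_i$. Any $u$ is obtained by placing the threshold at height $-u_i$ on active level $i$, and at the score of $o$ elsewhere. $\square$

We call these profiles feasible and write $C_w(u)$ and $t_n(u)$.

### 5.2 Frequency Analysis

A function $f:\Omega^k\to\mathbb Q$ is *pairwise* if it is a sum, over cross pairs, of functions of $(u_i,u_j)$. It has a unique expansion into a constant, *linear* terms $[u_i\ge d]$, and *quadratic* terms $[u_i\ge d][u_j\ge d']$ on cross pairs. Frequencies can only produce positive coefficients. The next proposition removes this restriction on a large set of profiles.

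**Proposition 5.3.** *There are a value $T$ and a set $U$ of feasible profiles, with $|U|\ge W^k/(G^3W)^{3\Delta}$, that have the following property. For every pairwise $f\ge0$, there are frequencies $w_n\ge2$ and numbers $\gamma$ and $\nu\ge L$ such that*

$$C_w(u)\ge\gamma+\nu f(u)$$

*for all feasible $u$, with equality on $U$.*

*Proof.* For $1\le a\le\Delta$ and $r\in\{0,1,2\}$, define

$$V_{a,r}(u)=\sum_{i:\,a_i=a}g_i^{\,r}u_i,\qquad V_r=\sum_aV_{a,r}.$$

Each of the $3\Delta$ functions $V_{a,r}$ takes at most $G^3W$ values. Let $U$ be a largest subset of $\Omega^k$ on which they are all constant, with values $\bar V_{a,r}$. It has the required cardinality. Let $T$ be the value of $V_0=\sum_iu_i$ on $U$. Consider

$$E=\sum_{i<j}(g_i-g_j)^2u_iu_j=V_0V_2-V_1^2,\qquad P=\sum_{a,r}(V_{a,r}-\bar V_{a,r})^2.$$

Recall that $u_i=\sum_d[u_i\ge d]$. The function $E$ is pairwise, all its quadratic coefficients are at least 1, and it has a constant value $\bar E$ on $U$. Active levels with the same position lie in different blocks, so $P$ is pairwise with nonnegative quadratic coefficients. It vanishes on $U$ and is at least 1 elsewhere. Put

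$$\Psi=f+\lambda_1(E-\bar E)+\lambda_2P+\lambda_3(V_0-T),$$

where the positive integers $\lambda_1,\lambda_2,\lambda_3$ are chosen in this order.

Take $\lambda_1$ so large that all quadratic coefficients of $f+\lambda_1E$ are positive. Take $\lambda_2\ge\lambda_1\max|E-\bar E|$. Then, whatever $\lambda_3$, we have $\Psi\ge f$ on feasible profiles and $\Psi=f$ on $U$.

For a double probe $n=(i,d;j,d')$, let $\omega_n>0$ be the corresponding quadratic coefficient of $\Psi$ divided by $L-\ell_j$. By (5), subtracting all the functions $\omega_nt_n$ from $\Psi$ leaves a constant and linear terms. Each linear coefficient increases with $\lambda_3$ at rate 1, so we can make them all positive. By (4), the remainder is then a constant plus a combination of the probe times with coefficients $\omega_n>0$.

Thus $\Psi=\sum_{n\in\mathbf K}\omega_nt_n+\text{constant}$. Choose an integer $\nu\ge L$ such that every $\nu\omega_n$ is an integer at least 3. Set $w_n=\nu\omega_n$ for double probes. Set $w_n=\nu\omega_n-1$ for probes, whose positive copy supplies the missing unit. Then $C_w-\nu\Psi$ is a constant $\gamma$. $\square$

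Let $\mathcal F$ be a family of nonnegative pairwise functions. A *positive rectangle* is a set $X\times Y\subseteq U\times\mathcal F$ on which $f(u)>0$. The next step is the factorization argument of (Yannakakis, 1991). Since a formulation may omit dominated solutions, we must first show that it represents all of $U$.

**Proposition 5.4.** *If the instance has a formulation of size $s$, then at most $s$ positive rectangles cover all pairs $(u,f)\in U\times\mathcal F$ with $f(u)>0$.*

*Proof.* Fix $u\in U$ and apply Proposition 5.3 to the Hamming distance from $u$. For the resulting $w$, every other feasible profile costs at least $L$ more than $u$. All times lie in $[1,L]$, so $u$ stays optimal when one frequency changes by $\pm1$.

Let $q_u\in Q$ minimize $\tau_w$. Applying (2) to the changed frequencies gives

$$\mathrm{OPT}(w)\pm\tau_n(q_u)\ \ge\ \mathrm{OPT}(w)\pm t_n(u).$$

Hence $\tau_n(q_u)=t_n(u)$ for all $n\in\mathbf K$. Together with $\tau_w(q_u)=C_w(u)$, this gives $\tau_{w'}(q_u)=C_{w'}(u)$ for every $w'$.

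Now fix the binary variables to values taken by some $q_u$. This leaves a nonempty polyhedron $Q'$. Let $s_1,\dots,s_m$ be the slacks of its inequalities, and let $s_0=1$.

For $f\in\mathcal F$, take $w,\gamma,\nu$ from Proposition 5.3. Since $\mathrm{OPT}(w)\ge\gamma$, the affine function $(\tau_w-\gamma)/\nu$ is nonnegative on $Q'$. By Farkas' lemma it equals $\sum_{v=0}^m\xi_v(f)s_v$ on $Q'$, with all $\xi_v(f)\ge0$. Therefore

$$f(u)=\sum_{v=0}^m\xi_v(f)\,s_v(q_u)\qquad\text{whenever }q_u\in Q'.$$

The $m+1$ sets $\{u:q_u\in Q',\ s_v(q_u)>0\}\times\{f:\xi_v(f)>0\}$ are positive rectangles, and they cover the positive pairs with $q_u\in Q'$. There are at most $2^\beta$ polyhedra $Q'$. $\square$

### 5.3 Covering Analysis

The usual hard function $(1-\sum_iz_i)^2$ of (Fiorini et al., 2015) is unavailable, because levels of the same block do not interact. We use the following substitute.

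Let $z\in\{0,1,\dots,k\}^k$. A cross pair $i<j$ is *matched* if $z_i=j$ and $z_j=i$. It is *conflicting* if it is not matched and both $z_i$ and $z_j$ are nonzero. Define

$$\phi(z)=1-\#\{\text{matched pairs}\}+\#\{\text{conflicting pairs}\}.$$

Matched pairs are disjoint. Given two of them, an element of the first lies in a different block from some element of the second, and these two elements conflict. With $t$ matched pairs we thus have

$$\phi(z)\ge1-t+\binom t2=\frac{(t-1)(t-2)}2\ge0.$$

Moreover $\phi(0)=1$, and $\phi(z)=0$ when the nonzero coordinates of $z$ form one matched pair.

For maps $y_1,\dots,y_k:\Omega\to\{0,\dots,k\}$, write $y(u)=(y_1(u_1),\dots,y_k(u_k))$ and $f_y(u)=\phi(y(u))$. Let $\mathcal F$ be the family of these nonnegative pairwise functions, indexed by $y$. Put $\sigma=k+1$ and $\kappa=4k^2\sigma\ln W$.

We need Janson's inequality (Janson et al., 2000, Theorem 2.14). Select the elements of a finite set independently at random, and consider events $B_u$, each stating that a given nonempty subset is entirely selected. Let $\mu=\sum_u\Pr[B_u]$. Let $\Lambda=\sum\Pr[B_u\cap B_{u'}]$, summed over ordered pairs whose subsets intersect, including $u=u'$. Then

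$$\Pr[\text{no }B_u\text{ occurs}]\le\exp\bigl(-\mu^2/(2\Lambda)\bigr).\tag{6}$$

The method of the next proof comes from lifting theorems in communication complexity. The decomposition into well-spread parts follows (Göös et al., 2017), and the use of spread families to reach a prescribed output follows (Lovett et al., 2022).

**Proposition 5.5.** *Covering all pairs $(u,y)$ with $u\in U$ and $f_y(u)>0$ requires at least $|U|/(2\kappa^kW^\Delta)$ positive rectangles.*

*Proof.* Draw $y$ uniformly at random. Define the *mass* of a rectangle $X\times Y$ as $\sum_{u\in X}\Pr[y\in Y,\ y(u)=0]$. All pairs with $y(u)=0$ must be covered, so the masses in a cover add up to at least $|U|\sigma^{-k}$. It suffices to show that a positive rectangle has mass at most $2\kappa^kW^\Delta\sigma^{-k}$.

*Decomposition.* Start from $X'=X$ and repeat the following while $|X'|>\kappa^kW^\Delta$. Choose a set $I$ of coordinates, possibly empty, and values on $I$, so as to maximize $\kappa^{|I|}|Z|$, where $Z$ is the set of profiles in $X'$ with these values. Then remove $Z$ from $X'$. Each part $Z$ has two properties.

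- Comparison with $I=\emptyset$ gives $|Z|\ge\kappa^{-k}|X'|>W^\Delta$. So more than $\Delta$ coordinates lie outside $I$, and they include a cross pair.
- By maximality, for any $I'$ disjoint from $I$, at most a fraction $\kappa^{-|I'|}$ of $Z$ takes any prescribed values on $I'$.

*Mass of a part.* Let $z$ match a cross pair outside $I$ and vanish elsewhere, so that $\phi(z)=0$. For $u\in Z$, let $B_u$ be the event that $y_v(u_v)=z_v$ for all $v\notin I$. Inequality (6) applies, with the element $(v,d)$ selected when $y_v(d)=z_v$.

If $u$ and $u'$ agree on exactly $r$ coordinates outside $I$, then $\Pr[B_u\cap B_{u'}]=\sigma^r\Pr[B_u]\Pr[B_{u'}]$. The second property, together with $k\sigma\le\kappa$, gives

$$\frac{\Lambda}{\mu^2}\le\sum_{I'\ne\emptyset}\Bigl(\frac\sigma\kappa\Bigr)^{|I'|}\le\Bigl(1+\frac\sigma\kappa\Bigr)^k-1\le\frac{2k\sigma}\kappa=\frac1{2k\ln W}.$$

So the probability that no $B_u$ occurs is at most $W^{-k}$.

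Suppose that $y\in Y$ and $y(u')=0$ for some $u'\in Z$. Then $y(u)$ vanishes on $I$ for every $u\in Z$. If some $B_u$ occurred, we would have $y(u)=z$ and $f_y(u)=0$, contradicting positivity. Hence every $u'\in Z$ contributes at most $W^{-k}$ to the mass.

*Total mass.* The removed profiles number at most $W^k$, so together they contribute at most 1. The remaining ones contribute at most $\kappa^kW^\Delta\sigma^{-k}$. This last quantity is at least 1, which gives the claimed bound. $\square$

*Proof of Theorem 5.1.* By Propositions 5.3 to 5.5, every formulation of the instance has size at least

$$\frac{W^{k-4\Delta}}{2\,\kappa^k\,G^{9\Delta}}.\tag{7}$$

We may assume $M\ge L^3$ and $\log M\le L/100$. Otherwise the claimed bound is at most 1 for suitable constants. In particular $L\ge300$. Set

$$D=\lfloor M/L^2\rfloor,\quad p=\lceil\log M\rceil,\quad\Delta=\bigl\lceil\sqrt{L\log M}\,\bigr\rceil,\quad G=\Bigl\lfloor\frac{L-1}{p+2+\Delta}\Bigr\rfloor.$$

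Since $p+2+\Delta\le0.11L+4$, we have $G\ge8$. Also $(2\Delta+1)D\le LD<2^p$, so (3) holds. The instance has at most $(\Delta+2)(kD+1)\le L^2D\le J$ positives and at most $k^2D^2\le M^2\le K$ negatives. Finally,

$$L-k\le G(p+2)+(p+2+\Delta)=O\bigl(\sqrt{L\log M}\bigr),$$

while $W>M/L^2$, $\kappa\le4L^4$ and $G^{9\Delta}\le2^{9L}$. Substituting in (7) proves the theorem. $\square$

### 5.4 Comparison of the Bounds

**Corollary 5.6.** *Let $L\to\infty$, with $J\le K$.*

*i) If $\log L=o(\log J)$ and $\log J=o(L)$, then $\Pi=J^{(1-o(1))L}$ and $F=M^{(1+o(1))L}$. The latter bound is attained by a linear formulation.*

*ii) If moreover $K\le J^{O(1)}$, then $(1+o(1))L\log M$ binary variables are sufficient, and in the worst case necessary, for a formulation with $(NL)^{O(1)}$ constraints.*

*iii) If instead $J=K=2^L$, then $\Pi=2^{(1/2+o(1))L^2}$, whereas $2^{\Omega(L^2)}\le F\le2^{(3/8+o(1))L^2}$.*

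*Proof.* In i), we have $\sqrt J\le M\le J$, so $L^{O(L)}=M^{o(L)}$ and $\sqrt{L\log M}=o(L)$. Also $\min\{2^l,J\}=J$ for all but $o(L)$ levels. Theorems 3.1, 4.2 and 5.1 now apply.

In ii), sufficiency is Theorem 4.3. Necessity follows from $2^\beta(m+1)\ge M^{(1-o(1))L}$ and $m=M^{O(1)}$.

In iii), Theorem 3.1 gives $\Pi$. The upper bound on $F$ follows from Theorem 4.2 and $\sum_l\min\{l,L/2\}=3L^2/8+O(L)$. For the lower bound, note that $F$ is nondecreasing in $J$, and apply Theorem 5.1 with $J=\lceil2^{\varepsilon L}\rceil$ for a small constant $\varepsilon>0$. $\square$

On the instances of section 5.1, the two filters recalled in section 2 leave at most $W$ scores at each active level and one score elsewhere. The pruned threshold tree of (Barbosa-Anda et al., 2016) therefore represents at most $W^k$ threshold vectors. In case i), the bound (7) equals $(W^k)^{1-o(1)}$. On these instances, listing the paths of the existing pruned tree is already an essentially optimal formulation.

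## 6 CONCLUSION

We determined the worst-case limits of frequency-independent pruning and reformulation for the MSCRMP, when $J\le K$ and $\log L\ll\log J\ll L$. Dominance leaves $J^{(1-o(1))L}$ threshold vectors, and the best formulation has size $\min\{J,\sqrt K\}^{(1+o(1))L}$. A dynamic program thus halves the exponent when the two classes have comparable sizes. When $K\ge J^2$, no formulation improves on the exponent of plain enumeration.

The lower bounds use large frequencies and constructed cascades, which are not claimed to be outputs of AdaBoost. They do not cover approximate solutions, or branching and cutting procedures that adapt to one objective. The new models have not been tested, and their factor $L^{O(L)}$ matters at practical sizes. The constant in the exponent of $F(L,2^L,2^L)=2^{\Theta(L^2)}$ remains open.
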